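# MAXIMIN POWER IN HIGH-DIMENSIONAL MANOVA AND THE OPTIMALITY OF THE BARTLETT–NANDA–PILLAI, WILKS AND LAWLEY–HOTELLING TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian general linear hypothesis with unknown covariance matrix, when the dimension $p$ does not exceed the error degrees of freedom $n$. The classical criteria are compared with all tests, invariant or not, against alternatives of arbitrary rank. For alternatives separated from the hypothesis by the population Pillai trace, the Bartlett–Nanda–Pillai test is maximin up to an error for which we give a finite-sample bound. The error vanishes as $n-p\to\infty$, uniformly in $p$ and in the number $q$ of constraints. When $p,q,n$ grow proportionally and $\lim p/n<1$, we identify the limiting maximin power for a general class of spectral effect sizes. In this regime Wilks' test is asymptotically maximin for its own effect size exactly when the separation is an integer multiple of an explicit constant. The Lawley–Hotelling test is asymptotically dominated by a ratio of two determinants.

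*Key words and phrases:* MANOVA, maximin test, error bounds, Bartlett–Nanda–Pillai statistic, Lawley–Hotelling statistic, Wilks' lambda, high dimensional data.

## 1. Introduction

Multivariate analysis of variance offers several standard criteria for the same hypothesis. Their distributions are approximated in order to calibrate them and to choose among them. Lipatiev and Ulyanov [1] bounded the error of the normal approximation for two of these criteria under the hypothesis, with the dimension proportional to the sample size. Their proof shows that both statistics are close to one linear form. This raises two questions. Could any other test use the data better? What happens when the number of constraints also grows, so that the criteria no longer agree?

The usual route to such results is the Hunt–Stein theorem. It is unavailable here, because the problem is invariant under the full linear group (see Chapter 8 of [2]). We answer both questions for Gaussian errors by combining approximations under arbitrary alternatives with priors of Kiefer–Schwartz type.

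In Section 2 we review earlier work and state the main results, Theorems 1–4. They rest on two approximation results, Theorems 5 and 6, stated in the same section. Section 3 collects lemmas, and the theorems are proved in Section 4.

## 2. Main results

In the canonical form of the general linear hypothesis (see Section 10.2 of [3]) one observes matrices $Y$, $Z$ and $Y_0$. All their rows are independent normal $p$-vectors with an unknown covariance matrix $\Sigma>0$. The matrix $Y$ has $q$ rows and mean $M$, the matrix $Z$ has $n$ rows and mean zero, and the mean of $Y_0$ is a nuisance parameter. We test $H_0:M=O$ at a fixed level $\alpha\in(0,1)$, and we write $z_\alpha=\Phi^{-1}(1-\alpha)$. **Throughout, $p\leqslant n$.** Put
$$N=n+q,\qquad D=\frac{pqn(N-p)}{N^2},\qquad \kappa=\sqrt{\frac{pq}{n(N-p)}}\leqslant1 .$$

Let $S_h=Y^TY$ and $S_e=Z^TZ$, and let $\lambda_1\geqslant\lambda_2\geqslant\dots$ be the nonzero eigenvalues of
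$$J=Y(S_h+S_e)^{-1}Y^T .$$
Their law depends only on the eigenvalues $\omega_1\geqslant\omega_2\geqslant\dots$ of $\Omega=M\Sigma^{-1}M^T$. The population analogues of the $\lambda_j$ are $\rho_j=\omega_j/(N+\omega_j)$. A function $h$ defines a statistic and an effect size,
$$T_h=\sum_jh(\lambda_j),\qquad \mathcal E_h(\Omega)=\sum_jh(\rho_j).$$
The Bartlett–Nanda–Pillai, Wilks (likelihood ratio) and Lawley–Hotelling criteria correspond to
$$h_{BNP}(\rho)=\rho,\qquad h_{LR}(\rho)=-\ln(1-\rho),\qquad h_{LH}(\rho)=\frac{\rho}{1-\rho}.$$
In particular $\mathcal E_{LH}=\operatorname{tr}\Omega/N$. Each test rejects for large $T_h$ and has exact size $\alpha$.

The *minimum power* of a test for $(h,\tau)$ is the infimum of its power over $\{\mathcal E_h\geqslant\tau\}$. The *maximin power* $\beta^*(h,\tau)$ is the supremum of the minimum power over **all** level $\alpha$ tests. A sequence of tests is *asymptotically maximin* if its minimum power is $\beta^*(h,\tau)-o(1)$.

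Exact optimality results go back to Giri, Kiefer and Stein [4], who proved that Hotelling's test is maximin for $q=1$, $p=2$, $N=3$; see also Shalaevskii [5] for $q=1$. For general $q$, Schwartz [6] showed that the Bartlett–Nanda–Pillai test is locally minimax, as $\tau\to0$ with $p,q,n$ fixed. Kiefer and Schwartz [7] proved that this test and Wilks' test are proper Bayes. We use their construction of priors.

In high dimension, Wakaki, Fujikoshi and Ulyanov [8] expanded the distributions of the three statistics under the condition
$$\mathbf{A2}:\quad q\text{ fixed},\quad n\to\infty,\quad p/n\to c\in(0,1).$$
Under A2, null error bounds of order $\ln n/\sqrt n$ were given in [1]. For proportional $p,q,n$, He, Jiang, Wen and Xu [9] studied the power of Wilks' test at low-rank alternatives. Johnstone and Onatski [10] found the power envelope of *invariant* tests against a *rank-one* alternative. Their result is the closest to Theorem 3 below, and it already exhibits the role of the statistics $\sum\ln(w-\lambda_j)$. For hypotheses on one covariance matrix, finite-rank alternatives are treated in [11] and dense alternatives in [12].

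Our first result holds for all $p\leqslant n$ and all $q$. Here and below $C_\alpha$ depends on $\alpha$ only.

**Theorem 1.** *Let $0<\tau<\min(p,q)$, and let $\beta_{BNP}(\tau)$ be the minimum power of the Bartlett–Nanda–Pillai test for $(h_{BNP},\tau)$. Then*
$$\Phi\Big(\frac{\tau}{\sqrt2\,\kappa}-z_\alpha\Big)-\frac{C_\alpha}{\sqrt D}\leqslant\beta_{BNP}(\tau)\leqslant\beta^*(h_{BNP},\tau)\leqslant\Phi\Big(\frac{\tau}{\sqrt2\,\kappa}-z_\alpha\Big)+C_\alpha\sqrt{\frac{\ln(2+D)}{D}}.$$
*Moreover, $\beta^*(h_{BNP},\tau)-\beta_{BNP}(\tau)\to0$ as $n-p\to\infty$, uniformly in $p$, $q$ and $\tau$.*

The behaviour of the other two criteria is governed by $\kappa$. The next theorem covers A2.

**Theorem 2.** *Let $D\to\infty$ and $\kappa\to0$. Then each of the three tests is asymptotically maximin for each of the three effect sizes. The maximin power is $\Phi(\tau/(\sqrt2\kappa)-z_\alpha)+o(1)$. Both statements hold uniformly in $0<\tau<1$.*

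Now consider the condition
$$\mathbf{A3}:\quad N\to\infty,\quad p/N\to a>0,\quad q/N\to b>0,\quad a+b<1 .$$
Under A3 the letter $\kappa$ denotes the limit $\sqrt{ab/((1-a)(1-b))}\in(0,1)$. We also put
$$c_0=a+b-2ab,\qquad s=\sqrt{ab(1-a)(1-b)},\qquad w(x)=c_0+s(x+1/x).$$
Note that $w(\kappa)=w(1/\kappa)=1$ and $s\kappa=ab$.

Let $\mathcal U$ be the set of points $u=(\gamma;x_1,x_2,\dots)$ with $\gamma\geqslant0$, $1>x_1\geqslant x_2\geqslant\dots\geqslant0$ and $\sum x_j<\infty$. Such a point describes an alternative with individual roots $\rho_j=\kappa x_j$, together with many negligible roots of total mass $\kappa\gamma$. Define
$$m_1(u)=\gamma+\sum_jx_j,\qquad m_k(u)=\sum_jx_j^k\quad(k\geqslant2),\qquad \mathcal E_h(u)=\kappa\gamma+\sum_jh(\kappa x_j).$$
In the *limit model* one observes independent variables
$$S_k\sim N(m_k(u),\,2k),\qquad k=1,2,\dots\tag{1}$$
Let $B(h,\tau)$ be the maximin power at level $\alpha$ in this model for testing $u=0$ against $\{u\in\mathcal U:\mathcal E_h(u)\geqslant\tau\}$.

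**Theorem 3.** *Assume A3. Let $h:[0,1)\to[0,\infty)$ be continuous with $h(\rho)/\rho\to1$ as $\rho\to0$, and fix $\tau>0$. Then $\beta^*(h,\tau)\to B(h,\tau)$. The limit is attained by invariant tests.*

Thus the conclusion of the Hunt–Stein theorem holds in the limit. This lets us decide every case for the classical criteria.

**Theorem 4.** *Assume A3 and fix $\tau>0$. Put $\ell=-\ln(1-\kappa^2)$.*

*(i) The three tests are asymptotically maximin for $(h,\tau)$ exactly in the following cases.*

| Test | $h=h_{BNP}$ | $h=h_{LR}$ | $h=h_{LH}$ |
|---|---|---|---|
| Bartlett–Nanda–Pillai | every $\tau$ | never | never |
| Wilks | never | $\tau\in\{\ell,2\ell,3\ell,\dots\}$ | $\tau=\kappa^2/(1-\kappa^2)$ |
| Lawley–Hotelling | never | never | never |

*(ii) Let $y\in(0,1)$ minimize $(1-\kappa y)\,y^{-1}\sqrt{-\ln(1-y^2)}$, let $d_\kappa$ be the minimum, and put $\chi=1/w(y)-1$. Then $\chi>0$ and $d_\kappa>1-\kappa^2$. Consider the size $\alpha$ test that rejects when $S_e-\chi S_h$ is not positive definite or when*
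$$\det(S_e-\chi S_h)/\det(S_e+S_h)\tag{2}$$
*is small. Uniformly over all alternatives with $\operatorname{tr}\Omega=N\tau$, its power is at least*
$$\Phi\Big(\frac{d_\kappa\tau}{\sqrt2\,\kappa}-z_\alpha\Big)-o(1),$$
*while the power of the Lawley–Hotelling test is*
$$\Phi\Big(\frac{(1-\kappa^2)\tau}{\sqrt2\,\kappa}-z_\alpha\Big)+o(1).$$
*If $\tau$ is an integer multiple of $\kappa y/(1-\kappa y)$, the test (2) is asymptotically maximin for $(h_{LH},\tau)$.*

The gain $d_\kappa/(1-\kappa^2)$ is slight for small $\kappa$. The proof gives $y>\kappa$, so the gain is at least $\sqrt\ell/2$, which is unbounded as $\kappa\to1$.

The proofs depend on two results about arbitrary alternatives. Write
$$R=\sum_j\rho_j,\qquad \delta=\delta(\Omega)=\frac{R}{\sqrt2\,\kappa}.$$

**Theorem 5.** *For all $p\leqslant n$, all $q$ and all $\Omega$, the power of the Bartlett–Nanda–Pillai test differs from $\Phi(\delta-z_\alpha)$ by at most $C_\alpha/\sqrt D$.*

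Under A3, for $f\in C^2[0,1]$, define $f_k$ by $f(c_0+2s\cos\varphi)=f_0+2\sum_{k\geqslant1}f_k\cos k\varphi$. Put
$$\Delta_f(x)=\begin{cases}\sum_{k\geqslant1}f_kx^k,&0\leqslant x\leqslant1,\\[2pt] f(w(x))-f_0-\sum_{k\geqslant1}f_kx^{-k},&1\leqslant x\leqslant1/\kappa.\end{cases}$$
The symbols $\mathbf P_0$ and $\mathbf E_0$ refer to $H_0$.

**Theorem 6.** *Assume A3, let $f\in C^2[0,1]$, and let $R$ stay bounded. Then*
$$T_f-\mathbf E_0T_f-\sum_j\Delta_f(\rho_j/\kappa)\ \Rightarrow\ N\Big(0,\ 2\sum_{k\geqslant1}kf_k^2\Big).$$

We do not evaluate $C_\alpha$ numerically. Theorems 2–4 are asymptotic. They leave open the case $\kappa\to1$, and the case in which $\min(p,q)=o(N)$ while $\kappa$ stays away from zero. Theorem 1 applies in those cases too.

## 3. Lemmas

Put $V=T_{BNP}=\operatorname{tr}J$, $\mu=pq/N$ and $\sigma=\sqrt{2D}/N$. Let $X$ be the $N\times p$ matrix with blocks $Y$ and $Z$. Then $J$ is the upper left $q\times q$ corner of the projection $P$ onto the column space of $X$. Under $H_0$ this projection is uniformly distributed, and the classical moment formulas read
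$$\mathbf E_0V=\mu,\qquad \mathbf{Var}_0V=\frac{2D}{(N-1)(N+2)}.$$
We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. In Lemmas 3–6 the constants $c,C$ are absolute, and $N$ exceeds an absolute constant.

**Lemma 1.** *If $q\leqslant p$, the law of the roots $\lambda_j$ does not change when $(p,q,n)$ is replaced by $(q,p,n-p+q)$ and the nonzero $\omega_j$ are kept.*

*Proof of Lemma 1.* This is the reduction used in [1] and [8]. Take $\Sigma=I$. By Theorem 3.2.11 of [3], given $Y$ the matrix $(YS_e^{-1}Y^T)^{-1}$ has law $W_q(n-p+q,(YY^T)^{-1})$. Hence the nonzero roots of $S_hS_e^{-1}$ are distributed as those of $YY^TW^{-1}$, where $W\sim W_q(n-p+q,I)$ is independent of $Y$. $\square$

The numbers $N,D,\kappa,\mu,\sigma$ are unchanged by this replacement. When only the law of the roots matters, we may therefore assume
$$p\leqslant\min(q,n).\tag{3}$$
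In that case $p\leqslant N/2$ and
$$\tfrac14\,p\min(q,n)\leqslant D\leqslant p\min(q,n),\qquad \sigma\delta=\frac nN\Big(1-\frac pN\Big)R,\qquad nR\leqslant3\delta\sqrt D.\tag{4}$$
We shall also use $\sqrt D\leqslant N$ and $R\leqslant\sqrt2\,\delta$.

The next lemma is the construction of Kiefer and Schwartz [7], with an arbitrary mixing measure. What we need from it is the law that it induces on $\Omega$.

**Lemma 2.** *Let $\nu$ be a nonzero finite measure with bounded support on the positive semi-definite $q\times q$ matrices. There are a prior on $H_0$, not depending on $\nu$, and a prior $\pi_\nu$ on the whole parameter space, with the following properties.*

*(a) The likelihood ratio of the two mixtures is proportional to $\int\exp(\frac12\operatorname{tr}AJ)\,\nu(dA)$.*

*(b) Under $\pi_\nu$ one has $\Omega=A^{1/2}\tilde JA^{1/2}$, where the law of $(A,\tilde J)$ is proportional to $\exp(\frac12\operatorname{tr}A\tilde J)\,\nu(dA)\,\mathbf P_0(J\in d\tilde J)$.*

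*Proof of Lemma 2.* For a $p\times q$ matrix $\eta$ put $\Sigma=(I+\eta\eta^T)^{-1}$ and $\tilde J=\eta^T\Sigma\eta$. Under both priors let the rows of $\mathbf EY_0$ be independent $N(0,I-\Sigma)$. Then $Y_0$ is standard normal and independent of $(Y,Z)$, so it can be ignored.

Under $H_0$ give $\eta$ the density proportional to $\det(I+\eta\eta^T)^{-N/2}$. This is the matrix $t$ law of $GW^{-1/2}$, where $G$ is standard normal and $W\sim W_q(N-p,I)$ is independent of $G$. It is proper because $N-p\geqslant q$. The matrix $\tilde J$ is then orthogonally invariant and has the roots of $G^TG(G^TG+W)^{-1}$. So it has the null law of $J$.

For $\pi_\nu$ take $M=A^{1/2}\eta^T\Sigma$, and give $(A,\eta)$ the law proportional to
$$\det(I+\eta\eta^T)^{-N/2}\exp(\tfrac12\operatorname{tr}A\tilde J)\,\nu(dA)\,d\eta .$$
This gives (b). The two factors cancel the factors $\det\Sigma^{-N/2}$ and $e^{-\operatorname{tr}\Omega/2}$ of the normal density. Hence the mixture density of $X$ is proportional to
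$$e^{-\|X\|_2^2/2}\iint\exp\big(-\tfrac12\operatorname{tr}\eta^TX^TX\eta+\operatorname{tr}\eta^TY^TA^{1/2}\big)\,d\eta\,\nu(dA).$$
The inner integral is a constant times $\det(X^TX)^{-q/2}\exp(\frac12\operatorname{tr}AJ)$. The null mixture is the case $A=O$, and (a) follows. $\square$

Assume (3). Let $G$ be a standard normal $N\times p$ matrix with blocks $G_1,G_2$ of $q$ and $n$ rows. Let $E$ be the $N\times p$ matrix whose columns are the basis vectors $e_1,\dots,e_p$. By invariance we may take $X=G+E\operatorname{diag}(\sqrt{\omega_j})$. Choose $\theta_j\in[0,\pi/2)$ with $\sin^2\theta_j=\rho_j$ and put $\Theta=\operatorname{diag}(\theta_j)$. Then $X$ has the same column space as
$$X_\Theta=X\cos\Theta=G\cos\Theta+\sqrt N\,E\sin\Theta,\qquad \|\Theta\|_2^2\leqslant CR .$$
We write $\xi=O_*(v)$ if $(\mathbf E|\xi|^r)^{1/r}\leqslant C_rv$ for every $r\geqslant 1$ and all $N\geqslant N_0(r)$, uniformly in the other parameters.

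**Lemma 3.** *For $p\leqslant N/2$ and every real diagonal $\Theta$, the least singular value satisfies $1/s_{\min}(X_\Theta)=O_*(N^{-1/2})$. The same bound holds for $X$.*

*Proof of Lemma 3.* For a unit vector $v$, the vector $X_\Theta v$ is $N(\sqrt N\,v',a_v^2I_N)$ with $|v'|^2+a_v^2=1$. Its density on the ball of radius $\sqrt N/4$ about the origin is at most $C^N$. This is clear if $a_v\geqslant1/2$. Otherwise the ball lies at distance at least $\sqrt N/2$ from the mean, and $a_v^{-1}e^{-1/(8a_v^2)}$ is bounded. So $\mathbf P(|X_\Theta v|\leqslant2\epsilon\sqrt N)\leqslant(C\epsilon)^N$.

For small $\epsilon$ we also have $\mathbf P(\|X_\Theta\|>\sqrt{N/\epsilon})\leqslant e^{-N/(8\epsilon)}$. The unit sphere has an $\epsilon^{3/2}$-net with at most $(3\epsilon^{-3/2})^{N/2}$ points. A union bound gives $\mathbf P(s_{\min}(X_\Theta)\leqslant\epsilon\sqrt N)\leqslant(C\epsilon)^{N/4}$. Finally, $s_{\min}(X)\geqslant s_{\min}(X_\Theta)$. $\square$

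Below we apply Gaussian integration by parts and Poincaré inequalities to functions that contain inverse Gram matrices. To justify this, add $\epsilon I$ before inverting and let $\epsilon\to0$. Lemma 3 supplies the domination.

Put $\Gamma=\sum\lambda_j(1-\lambda_j)\leqslant\min(V,p-V)$. With $X^+=(X^TX)^{-1}X^T$, the differential of the projection is
$$dP=(I-P)\,dX\,X^++\big((I-P)\,dX\,X^+\big)^T.\tag{5}$$
Consequently
$$\|\nabla_GT_f\|_2^2\leqslant4\max_jf'(\lambda_j)^2\;\Gamma/s_{\min}^2(X_\Theta).\tag{6}$$

**Lemma 4.** *For $|t|\leqslant N/4$ one has $0\leqslant\ln\mathbf E_0e^{t(V-\mu)}\leqslant4\sigma^2t^2$.*

*Proof of Lemma 4.* Assume (3). Let $H$ be the projection onto the first $q$ coordinates, and consider the vector field $X\mapsto(I-P)HX$. It is orthogonal to $X$. By (5), its divergence is $p(q-V)-(N-p)V=pq-NV$, and the derivative of $V$ along it is $2\Gamma$. Integration by parts gives
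$$N\,\mathbf E_0(V-\mu)e^{tV}=2t\,\mathbf E_0\Gamma e^{tV}.$$
So $\Psi(t)=\ln\mathbf E_0e^{t(V-\mu)}$ satisfies $N|\Psi'|\leqslant2|t|\,(\min(\mu,p-\mu)+|\Psi'|)$. By (4), $\min(\mu,p-\mu)\leqslant2N\sigma^2$. Hence $|\Psi'(t)|\leqslant8\sigma^2|t|$. The lower bound is Jensen's inequality. $\square$

We compare the alternative with the hypothesis along the path $X_{t\Theta}$, $|t|\leqslant1$. Call a random matrix function $A(t)$ *regular* if
$$\|A(t)\|=O_*(1),\qquad\|A'(t)\|_2=O_*(\sqrt R),\qquad\|A''(t)\|_1=O_*(R).$$
By Hölder's inequality, sums and products of regular functions are regular. So is $A^{-1}$ when $\|A^{-1}\|=O_*(1)$. With $\varepsilon=n/N$, write the blocks of $X_{t\Theta}$ as $\sqrt N\,\mathsf y$ and $\sqrt n\,\mathsf z$, and put $K=(\mathsf y^T\mathsf y+\varepsilon\mathsf z^T\mathsf z)^{-1}$. By (3) and Lemma 3, the functions $\cos t\Theta$, $\mathsf y$, $\mathsf z$ and $K$ are regular. Also
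$$J=\mathsf yK\mathsf y^T,\qquad p-V=\varepsilon\operatorname{tr}\mathsf zK\mathsf z^T.\tag{7}$$
The substitution $(G,t)\mapsto(-G,-t)$ only changes the sign of $X_{t\Theta}$. The expectations that we differentiate along the path are therefore even in $t$. Their change between $t=0$ and $t=1$ is bounded by the supremum of the absolute second derivative.

**Lemma 5.** *Under (3),*
$$\Gamma/N=O_*\big(\sigma^2(1+\delta/\sqrt D)\big),\qquad \big|\sigma^{-2}\,\mathbf{Var}\,V-1\big|\leqslant C(1+\delta)/\sqrt D .$$
*If $\delta\leqslant c\sqrt D$, then*
$$\sup_z\Big|\mathbf P\Big(\frac{V-\mathbf EV}{\sqrt{\mathbf{Var}\,V}}<z\Big)-\Phi(z)\Big|\leqslant\frac C{\sqrt D}.$$

*Proof of Lemma 5.* By (7), $V=O_*(pq/N+R)$ and $p-V=O_*(pn/N)$. Use the first bound if $q<n$ and the second if $q\geqslant n$. Together with (4) this gives the bound on $\Gamma$.

Differentiating (7), we find
$$\nabla_{G_1}V=\frac{2\varepsilon}{\sqrt N}\,\mathsf yK\mathsf z^T\mathsf zK\cos t\Theta,\qquad \nabla_{G_2}V=-\frac{2\varepsilon}{\sqrt n}\,(\mathsf zK-\varepsilon\mathsf zK\mathsf z^T\mathsf zK)\cos t\Theta .$$
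So $\nabla V$ is $\sqrt n/N$ times a regular function. With an independent copy $G'$ of $G$, the Gaussian covariance identity states that
$$\mathbf{Var}\,V=\int_0^1\mathbf E\big\langle\nabla V(G),\nabla V(rG+\sqrt{1-r^2}\,G')\big\rangle\,dr .$$
The inner product is $n/N^2$ times the trace of a regular function. Hence $|\mathbf{Var}\,V-\mathbf{Var}_0V|\leqslant CnR/N^2$, and (4) gives the variance bound.

One more differentiation in $G$ contributes a factor $O_*(n^{-1/2})$, so $\|\nabla^2V\|=O_*(1/N)$. Chatterjee's inequality (Theorem 2.2 of [13]) bounds the total variation distance from $V$ to the normal law with the same mean and variance by
$$2\sqrt5\,(\mathbf E\|\nabla V\|_2^4)^{1/4}(\mathbf E\|\nabla^2V\|^4)^{1/4}/\mathbf{Var}\,V .$$
We may assume that $D$ is large. Then $\mathbf{Var}\,V\geqslant\sigma^2/2$ for $\delta\leqslant c\sqrt D$. By (6), the last display is at most $C/(N\sigma)\leqslant C/\sqrt D$. $\square$

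**Lemma 6.** *For every $\Omega$,*
$$-\frac{C(1+\delta)}{\sqrt D}\leqslant\frac{\mathbf EV-\mu}{\sigma}-\delta\leqslant\frac{C(1+\delta^2)}{\sqrt D}.$$

*Proof of Lemma 6.* Assume (3). Put $W=X^TX$, $U=p-V=\operatorname{tr}ZW^{-1}Z^T$ and $\bar t=\mathbf E\operatorname{tr}W^{-1}$. The null value of $\bar t$ is $\bar t_0=p/(N-p-1)$. Integration by parts in $Z$ gives an identity of Stein–Haff type:
$$\mathbf EU=\mathbf E\big[(n-U)\operatorname{tr}W^{-1}\big]-\mathbf E\|ZW^{-1}\|_2^2 .$$
Since $ZW^{-1}=(\sqrt n/N)\,\mathsf zK\cos\Theta$, the last term differs from its null value by $O(R/N)$. The Poincaré inequality gives $\mathbf{Var}\,U\leqslant C$ and $\mathbf{Var}\operatorname{tr}W^{-1}\leqslant4\mathbf E\operatorname{tr}W^{-3}\leqslant C/N^2$. Therefore $(n-\mathbf EU)(1+\bar t)$ differs from its null value by $O((1+R)/N)$. Equivalently,
$$(\mathbf EV-\mu)(1+\bar t)=n\Big(1-\frac pN\Big)(\bar t_0-\bar t)+O\Big(\frac{1+R}N\Big).\tag{8}$$

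Let $k=N-p+1$. Given the other columns of $X$, the variable $1/(W^{-1})_{jj}$ is noncentral $\chi^2_k$ with noncentrality
$$\tilde\omega_j=\frac{\omega_j}{1+\psi_j},\qquad\psi_j=g_j^T(X_{(j)}^TX_{(j)})^{-1}g_j .\tag{9}$$
Here $X_{(j)}$ is $X$ without row $j$ and column $j$. The vector $g_j$ is row $j$ without its $j$th entry; it is standard normal and independent of $X_{(j)}$.

If $\Pi$ is Poisson with mean $\omega/2$, then Jensen's inequality, used twice, gives
$$\frac{\omega}{k+\omega}\leqslant\mathbf E\frac{\omega}{k+2\Pi}=\mathbf E\frac{2\Pi}{k-2+2\Pi}\leqslant\frac{\omega}{k-2+\omega}.$$
The middle quantity equals $1-(k-2)\,\mathbf E[1/\chi_k^2(\omega)]$. Thus
$$\bar t_0-\bar t=\frac{1+O(1/N)}{N-p}\sum_j\mathbf E\frac{\omega_j}{\xi_j},\qquad\xi_j=\omega_j+k(1+\psi_j).\tag{10}$$
In particular $0\leqslant\bar t_0-\bar t\leqslant CR/N$.

The last inequality and the bound on $\mathbf{Var}\operatorname{tr}W^{-1}$ used only $p\leqslant N/2$, so they apply to $X_{(j)}$ as well. They give
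$$N-C(1+R)\leqslant k(1+\mathbf E\psi_j)\leqslant N+C,\qquad\mathbf{Var}\,\psi_j\leqslant C/N .$$
Moreover $\xi_j\geqslant\omega_j+N/2$, and
$$\mathbf E\frac1{\xi_j}=\frac1{\mathbf E\xi_j}+\mathbf E\frac{(\xi_j-\mathbf E\xi_j)^2}{(\mathbf E\xi_j)^2\,\xi_j}.$$
Hence $\mathbf E(\omega_j/\xi_j)$ lies between $\rho_j(1-C/N)$ and $\rho_j(1+C(1+R)/N)$. Insert this in (10) and (8), and use $1+\bar t_0=(N-1)/(N-p-1)$ and (4). We obtain
$$\mathbf EV-\mu=\sigma\delta(1+\epsilon)+O\Big(\frac{1+R}N\Big),\qquad-\frac CN\leqslant\epsilon\leqslant\frac{C(1+R)}N .$$
Division by $\sigma=\sqrt{2D}/N$ completes the proof. $\square$

The last two lemmas record known results. Under A3, let $Q_k$ be the polynomial with $Q_k(c_0+2s\cos\varphi)=2\cos k\varphi$, and put $S_{k,N}=T_{Q_k}-\mathbf E_0T_{Q_k}$. For $0<\zeta<1$ put
$$v(\zeta)=a+(1-a)\kappa\zeta,\qquad g(\zeta)=\frac{\kappa\zeta}{(1-\kappa\zeta)\,v(\zeta)}.$$

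**Lemma 7.** *Assume A3 and $H_0$. Then, in probability, $\lambda_1\to w(1)$ and $N^{-1}\operatorname{tr}(w(\zeta)I-J)^{-1}\to g(\zeta)$. Any finite number of the $S_{k,N}$ converge jointly in law to independent $N(0,2k)$ variables.*

For the largest root see [14] and [10]. The second statement is Wachter's law [15]. Its Stieltjes transform solves
$$w(w-1)g^2-(a-b+(2b-1)w)g-b(1-b)=0,$$
and $(w(\zeta),g(\zeta))$ parametrizes the branch with $g\sim b/w$ at infinity. The central limit theorem is due to Zheng [16]. The diagonal form of its covariance is Theorem 1.3 of [17].

**Lemma 8.** *(a) If the acceptance region of an invariant test is convex in each row of $Y$ when the remaining data are fixed, then its power is nondecreasing in each $\omega_j$. This applies to the Wilks and Lawley–Hotelling tests.*

*(b) For a simple hypothesis and a dominated family of alternatives, the maximin power is the infimum, over finitely supported priors, of the power of the most powerful test against the mixture.*

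Part (a) is due to Das Gupta, Anderson and Mudholkar [18]. Part (b) is the minimax theorem applied to the convex, weak-$*$ compact set of level $\alpha$ tests.

## 4. Proofs of theorems

We begin with the two approximation theorems.

*Proof of Theorem 5.* We may assume that $D\geqslant D_0(\alpha)$. By Lemma 5 with $\Omega=O$, the critical value is $\mu+\sigma z'$ with $|z'-z_\alpha|\leqslant C_\alpha/\sqrt D$.

Let $\delta\leqslant c\sqrt D$. By Lemma 5 the power is within $C/\sqrt D$ of $\Phi(\xi)$, where $\xi=(\mathbf EV-\mu-\sigma z')/\sqrt{\mathbf{Var}\,V}$. By Lemmas 5 and 6,
$$|\xi-(\delta-z_\alpha)|\leqslant C_\alpha(1+\delta^2)/\sqrt D,\qquad\min(\xi,\delta-z_\alpha)\geqslant\delta/4-C_\alpha .$$
Apply the mean value theorem. The decay of the normal density absorbs the factor $1+\delta^2$.

Let $\delta>c\sqrt D$. Then $\mathbf EV-\mu-\sigma z'\geqslant\sigma\delta/2$ and $\mathbf{Var}\,V\leqslant C\sigma^2\delta/\sqrt D$. By Chebyshev's inequality the power is at least $1-C/D$. The same is true of $\Phi(\delta-z_\alpha)$. $\square$

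*Proof of Theorem 6.* Passing to subsequences and using Lemma 1, assume (3).

*Step 1: reduction to polynomials.* The function $J(t)$ is regular, and
$$|(\operatorname{tr}f(J))''|\leqslant\|f'\|_\infty\|J''\|_1+\|f''\|_\infty\|J'\|_2^2 .$$
Together with (6) and the Poincaré inequality, this gives
$$|\mathbf ET_f-\mathbf E_0T_f|\leqslant CR\,\|f\|_{C^2},\qquad\mathbf{Var}\,T_f\leqslant C\|f'\|_\infty^2 .\tag{11}$$
Also $|\Delta_f(x)|\leqslant Cx\|f\|_{C^2}$ and $\sum kf_k^2\leqslant C\|f'\|^2_\infty$. By density it suffices to treat polynomials.

For a polynomial $f$, the gradient $\nabla_GT_f$ is $N^{-1/2}$ times a regular function. Hence $T_f(X_\Theta)-T_f(X_O)$ has variance $O(R/N)$. Furthermore $\Delta_{Q_k}(x)=x^k$ on $[0,1/\kappa]$. In view of Lemma 7, it remains to prove that
$$\mathbf ES_{k,N}-\sum_j(\rho_j/\kappa)^k\to0 .\tag{12}$$

For small complex $\zeta$,
$$\sum_{k\geqslant1}\frac{\zeta^k}kQ_k(\lambda)=-\ln\frac{\zeta\,(w(\zeta)-\lambda)}s,\qquad 0\leqslant\lambda\leqslant1.\tag{13}$$
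By (11) and Vitali's theorem, (12) will follow if we show, for small $\zeta>0$ and $w=w(\zeta)\geqslant3$, that
$$\mathbf E\ln\det(wI-J)-\mathbf E_0\ln\det(wI-J)=\sum_j\ln(1-\rho_j\zeta/\kappa)+o(1).\tag{14}$$

*Step 2: one column.* Raise the angles from $0$ to $\theta_j$ one at a time. Fix the stage $j$, which may depend on $N$, and let the $j$th angle be a variable $\vartheta$. Let $P_*$ be the projection onto the span of the other columns, and let $J_*$ be its $q\times q$ corner. Put
$$r=(I-P_*)(Ge_j\cos\vartheta+\sqrt N\,e_j\sin\vartheta),$$
and let $r_1$ consist of the first $q$ coordinates of $r$. Then $J=J_*+r_1r_1^T/|r|^2$, so
$$\frac{\det(wI-J)}{\det(wI-J_*)}=1-\frac{r_1^T(wI-J_*)^{-1}r_1}{|r|^2}\in[\tfrac12,1].\tag{15}$$

We claim that, for a rational function $\phi$ with no pole other than $w$,
$$\phi(J_*)_{jj}-q^{-1}\operatorname{tr}\phi(J_*)\to0\quad\text{in probability}.\tag{16}$$
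By (5) and Lemma 3, each diagonal entry of $\phi(J_*)$ has variance $O(1/N)$. Let $i\leqslant q$, $i\ne j$, with the convention $\theta_i=0$ for $i>p$. Setting the $i$th angle to zero changes $\phi(J_*)$ by $O_*(\theta_i)$ in operator norm. After this change, rows $i$ and $j$ of the other columns are exchangeable. So the means of the $i$th and $j$th diagonal entries differ by at most $C\theta_i$. Since $q^{-1}\sum\theta_i\leqslant C\sqrt{R/q}$, we get (16).

By (11) and interlacing, $q^{-1}\operatorname{tr}\phi(J_*)$ has the same limit as $q^{-1}\operatorname{tr}\phi(J)$ has under $H_0$. In particular $q^{-1}\operatorname{tr}J_*\to a$, and Lemma 7 gives
$$N^{-1}\operatorname{tr}(I-J_*)(wI-J_*)^{-1}\to F:=b+(1-w)g(\zeta)=\frac{(1-a)\kappa\zeta}{v(\zeta)} .$$
Here we used the identity
$$w-1=ab\,(1-\kappa\zeta)(1-\zeta/\kappa)/(\kappa\zeta).$$
The corner of $I-P_*$ is $I-J_*$. The law of large numbers for Gaussian quadratic forms and (16) now give, in probability,
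$$\frac{|r|^2}N\to1-a,\qquad\frac{r_1^T(wI-J_*)^{-1}r_1}N\to F\cos^2\vartheta+\Big(1-a+\frac{(1-w)F}b\Big)\sin^2\vartheta .$$
Thus the ratio (15) converges to
$$\frac{a(1-\kappa\zeta)}{v(\zeta)}\Big(1-\frac\zeta\kappa\sin^2\vartheta\Big).\tag{17}$$

*Step 3: summation.* The expected logarithm of (15) is an even function of $\vartheta$. Its first three derivatives are bounded uniformly, because $1/|r|=O_*(N^{-1/2})$ and all derivatives of $r$ are $O_*(\sqrt N)$. It converges pointwise to the logarithm of (17). By the Arzelà–Ascoli theorem the second derivatives converge uniformly. Therefore stage $j$ changes $\mathbf E\ln\det(wI-J)$ by
$$\ln(1-\rho_j\zeta/\kappa)+o(1)\,\theta_j^2 .$$
The $o(1)$ is uniform in $j$, since $j$ was an arbitrary function of $N$. Summation over $j$ gives (14). $\square$

*Proof of Theorem 1.* The first inequality follows from Theorem 5, and the second holds by definition.

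For the third, put $\delta_0=\tau/(\sqrt2\kappa)$, $L=\sqrt{\ln D}$ and $\epsilon=L/\sqrt D$. We may assume $D\geqslant D_0(\alpha)$ and $\delta_0\leqslant3L$, since otherwise the bound is trivial. Let $\delta_1=\delta_0(1+C_1\epsilon)\leqslant4L$, where the absolute constant $C_1$ is chosen below. Put $t=\delta_1/\sigma$, and apply Lemma 2 with $\nu$ concentrated at $A=2tI$.

The likelihood ratio is proportional to $e^{tV}$. By the Neyman–Pearson lemma, the Bartlett–Nanda–Pillai test has the largest $\pi_\nu$-average power among all level $\alpha$ tests.

Under $\pi_\nu$ we have $\Omega=2t\tilde J$, and $\tilde V=\operatorname{tr}\tilde J$ has the null law of $V$ tilted by $e^{tV}$. Apply Lemma 4 at the points $t$ and $t\pm L/\sigma$. By Markov's inequality,
$$\pi_\nu(|\tilde V-\mu|>101L\sigma)\leqslant2\exp(100L^2-101L^2)=2/D .$$
Since $0\leqslant\omega_j\leqslant2t$,
$$\frac{2t\tilde V}{N+2t}\leqslant R\leqslant\frac{2t\tilde V}N .$$
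Now $t/N\leqslant4\epsilon$, $\sigma/\mu\leqslant\sqrt{2/D}$ and $2t\mu/N=\sqrt2\,\kappa\delta_1$. So with prior probability at least $1-2/D$ we have $|\delta(\Omega)/\delta_1-1|\leqslant C\epsilon$, where $C$ does not depend on $C_1$. Take $C_1=2C$. On this event
$$\delta_0\leqslant\delta(\Omega)\leqslant\delta_0(1+4C\epsilon).$$

If a level $\alpha$ test has minimum power $\beta$, its average power is thus at least $(1-2/D)\beta$. By Theorem 5, the average power of the Bartlett–Nanda–Pillai test is at most
$$\Phi\big(\delta_0(1+4C\epsilon)-z_\alpha\big)+C_\alpha/\sqrt D+2/D\leqslant\Phi(\delta_0-z_\alpha)+C_\alpha'\epsilon .$$
This proves the third inequality.

Finally let $n-p\to\infty$. Along subsequences with $D\to\infty$ the last assertion follows from the bounds. If $D$ is bounded, Lemma 1 and (4) show that $pq$ is bounded. So we may assume that $p,q$ are fixed and $N\tau\to\lambda\in[0,\infty]$. If $\operatorname{tr}\Omega\to\lambda'\in[0,\infty]$, then $NV\Rightarrow\chi^2_{pq}(\lambda')$, with the obvious meaning for $\lambda'=\infty$. Since $\operatorname{tr}\Omega\geqslant NR$, the lower limit of $\beta_{BNP}(\tau)$ is at least the power of the $\chi^2_{pq}$ test at noncentrality $\lambda$.

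Conversely, let $\lambda<\lambda'<\infty$. Take $\Sigma=I$ and $M$ uniform on the sphere $\|M\|_2^2=\lambda'$. For large $N$ this prior is supported on $\{R\geqslant\tau\}$. The most powerful test of $(M,\Sigma)=(O,I)$ against it is the $\chi^2$ test based on $\|Y\|_2^2$. Letting $\lambda'\downarrow\lambda$ completes the proof. $\square$

*Proof of Theorem 2.* Assume (3) when computing powers. Then $\kappa^2\geqslant p^2/(2n^2)$, so $p/n\to0$. Suppose first that $\delta$ is bounded. Then $R\to0$ and $\operatorname{tr}\Omega=NR(1+o(1))$.

Let $f$ be $\varepsilon h_{LR}$ or $\varepsilon^2h_{LH}$. The numbers $(1-\lambda_j)/\varepsilon$ are the eigenvalues of $\mathsf z^T\mathsf zK$. Both $\mathsf z^T\mathsf z$ and $K$ tend to $I$ in operator norm, in probability. They and their inverses have bounded moments, by Lemma 3 applied also to $G_2$. Hence $\max_j|f'(\lambda_j)-1|\to0$ in every $L^r$. By (6), Lemma 5 and the Poincaré inequality,
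$$\mathbf{Var}(T_f-V)=o(\sigma^2).$$

We next show that $\mathbf ET_f-\mathbf E_0T_f=\varepsilon R(1+o(1))$, which equals $\sigma\delta(1+o(1))$ by (4). For the Lawley–Hotelling statistic this follows from $\mathbf ET_{LH}=(pq+\operatorname{tr}\Omega)/(n-p-1)$.

For Wilks' statistic write $T_{LR}=\ln\det X^TX-\ln\det S_e$, and introduce the $\omega_j$ one at a time. In the notation of Lemma 6,
$$\frac d{d\omega}\mathbf E\ln\chi_k^2(\omega)=\mathbf E\frac1{k+2\Pi}\in\Big[\frac1{k+\omega},\frac1k\Big].$$
By (9) and Jensen's inequality, $\mathbf E\tilde\omega_j=\omega_j(1+o(1))$. So stage $j$ adds $(1+o(1))\,\omega_j/N$ to $\mathbf ET_{LR}$, uniformly in $j$, as required.

With Lemma 6 we conclude that $T_f-\mathbf E_0T_f=V-\mu+o(\sigma)$ in $L^2$, under both the hypothesis and the alternative. All three tests therefore have power $\Phi(\delta-z_\alpha)+o(1)$. By Lemma 8(a) and Theorem 5, this holds uniformly in all $\Omega$.

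For each of the three effect sizes,
$$\{R\geqslant\tau\}\subset\{\mathcal E_h\geqslant\tau\}\subset\{R\geqslant\tau/(1+\tau)\}.$$
As $\kappa\to0$, replacing $\tau$ by $\tau/(1+\tau)$ changes $\Phi(\tau/(\sqrt2\kappa)-z_\alpha)$ by $o(1)$, uniformly in $\tau$. Theorem 1 now gives the result. $\square$

*Proof of Theorem 3.* Identify $u$ with $(m_1;x_1,x_2,\dots)$. Then $\mathcal U$ is a subset of
$$\overline{\mathcal U}=\Big\{(m_1;x):\ 1/\kappa\geqslant x_1\geqslant x_2\geqslant\dots\geqslant0,\ \ \textstyle\sum_jx_j\leqslant m_1\leqslant\infty\Big\},$$
which is compact in the product topology. Represent $\Omega$ by the point $(R/\kappa;\rho_1/\kappa,\rho_2/\kappa,\dots)$.

Suppose that $\Omega_N\to u$ with $m_1<\infty$. Since $\rho_j\leqslant R/j$, all the power sums converge to $m_k(u)$. If $x_1\leqslant1$, then also $\mathcal E_h(\Omega_N)\to\mathcal E_h(u)$. By Theorem 6 and linearity, the finite-dimensional laws of $(S_{k,N})$ converge to (1). If instead $m_1=\infty$, then $S_{1,N}\to\infty$ in probability, by Lemmas 5 and 6.

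*Step 1: invariant tests attain $B=B(h,\tau)$.* Apply Lemma 8(b) to the roots. It suffices to take arbitrary finitely supported priors $\pi_N$ on $\{\mathcal E_h\geqslant\tau\}$ and to find invariant level $\alpha$ tests with average power at least $B-o(1)$. Passing to a subsequence, let $\pi_N\to\pi$ weakly on $\overline{\mathcal U}$. By Skorokhod's representation we may regard this as almost sure convergence $\Omega_N\to u$. In particular $\mathcal E_h(u)\geqslant\tau$ for $\pi$-almost all $u\in\mathcal U$.

Fix $\epsilon>0$. Approximate a nearly maximin test of the limit model in $L^1$, under the null law and the $\pi$-mixture over $\mathcal U$, and scale it down slightly. We get a continuous test function of finitely many $S_k$, of size less than $\alpha$, whose power integrated over $\mathcal U$ is at least $(B-\epsilon)\pi(\mathcal U)$.

Enlarge this test by also rejecting if $S_1>r$ or $\sum_{k\leqslant r}S_k/k>H_r/2$, where $H_r=\sum_{k\leqslant r}1/k$. The last statistic has variance $2H_r$. Its mean is at least $H_r$ when $x_1\geqslant1$ and $m_1<\infty$. So for large $r$ the size stays below $\alpha$, and the limiting power at every point outside $\mathcal U$ is at least $1-\epsilon$. Apply the enlarged test to $(S_{k,N})$. For large $N$ it has level $\alpha$, and by Fatou's lemma its average power has lower limit at least $B-\epsilon$.

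*Step 2: a prior concentrated near a given point.* Fix $u=(\gamma;x_1,\dots,x_r,0,\dots)$ with $\gamma>0$ and $0<x_j<1$. Put $t=\gamma/(2s)$ and $\mathsf g=\operatorname{diag}(g(x_j))$. For $q\times r$ matrices $L$ with columns $l_j$, consider the measure
$$\exp\Big(-\frac12\sum_jw(x_j)|l_j|^2\Big)\,dL\quad\text{on the set}\quad\mathcal A_N=\{\|L^TL/N-\mathsf g\|\leqslant\epsilon_N\}.$$
The sequence $\epsilon_N\to0$ is chosen in Step 3. Let $\nu$ be the image of this measure under $L\mapsto2tI+LL^T$. We claim that $\Omega\to u$ in probability under $\pi_\nu$.

Condition on $L\in\mathcal A_N$ and write $L=O_L(L^TL)^{1/2}$. By Lemma 2(b), the law of $\tilde J$ is the null law reweighted by $\exp(t\tilde V+\frac12\operatorname{tr}L^T\tilde JL)$. This weight lies between $1$ and $e^{CN}$. By Lemma 4, the event $|\tilde V-\mu|>N^{3/4}$ has null probability at most $2\exp(-cN^{3/2})$. It therefore remains negligible, on the exponential scale $N$, after reweighting. In particular $\tilde V/N\to ab$. Off this event, $e^{t\tilde V}$ is constant up to a factor $e^{o(N)}$.

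Under the null law, $\mathsf B=O_L^T\tilde JO_L$ has the matrix beta density proportional to $\det\mathsf B^{(p-r-1)/2}\det(I-\mathsf B)^{(N-p-r-1)/2}$. By Laplace's method, under the reweighted law $\mathsf B$ concentrates exponentially fast at the maximizer of the strictly concave function
$$a\ln\det\mathsf B+(1-a)\ln\det(I-\mathsf B)+\operatorname{tr}\mathsf g\mathsf B .$$
The factor $e^{o(N)}$ does not affect this. Since $a/v(x)-(1-a)/(1-v(x))+g(x)=0$, the maximizer is $\operatorname{diag}(v(x_j))$. Hence
$$L^T\tilde JL/N\to\operatorname{diag}\big(\kappa x_j/(1-\kappa x_j)\big).$$

The matrix $\Omega$ has the eigenvalues of $2t\tilde J+\tilde J^{1/2}LL^T\tilde J^{1/2}$. By Weyl's inequalities, its $r$ largest eigenvalues are within $2t$ of those of $L^T\tilde JL$. The others are at most $2t$, and their sum is $2t\tilde V+O(1)$. Thus $\rho_j\to\kappa x_j$ for $j\leqslant r$, $\rho_{r+1}\to0$, and $\sum_{j>r}\rho_j\to2tab=\kappa\gamma$. The claim is proved.

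*Step 3: its likelihood ratio.* Choose $w_*\in(w(1),1)$ smaller than every $w(x_j)$. The event $\mathcal G=\{\lambda_1<w_*\}$ has probability tending to one under $\mathbf P_0$. The same is true under the $\pi_\nu$-mixture $\mathbf P_1$. To see this, apply Theorem 6 to a function $f\geqslant0$ that vanishes on a neighbourhood of $[0,w(1)]$ and equals $1$ on $[w_*,1]$. It gives $T_f-\mathbf E_0T_f\to0$ in probability under both laws. By Lemma 7, $T_f\to0$ under $\mathbf P_0$. Hence $T_f\to0$ under $\mathbf P_1$ too.

Now let $f\in C^2[0,1]$ equal $t\lambda-\frac12\sum_j\ln(w(x_j)-\lambda)$ on $[0,w_*]$, and put $\Lambda_N=T_f-\mathbf E_0T_f$. The expansion (13) holds on $[c_0-2s,c_0+2s]$ for all $0<\zeta<1$, so $f_k=m_k(u)/(2k)$. Gaussian integration in Lemma 2(a) shows that on $\mathcal G$ the likelihood ratio is
$$\mathcal L_N=c_Ne^{\Lambda_N}\varpi_N .$$
Here $c_N$ is a constant, and $\varpi_N$ is the probability of $\mathcal A_N$ when the $l_j$ are independent $N(0,(w(x_j)I-J)^{-1})$. By Lemma 7 and Chebyshev's inequality, $\varpi_N\to1$ under $\mathbf P_0$ if $\epsilon_N\to0$ slowly enough.

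Under $\mathbf P_0$ we have $\Lambda_N\Rightarrow\sum m_k(u)S_k/(2k)$, a centred normal variable with variance $\varsigma=\sum m_k(u)^2/(2k)$. Since $\mathbf E_0\mathcal L_N=1$, Fatou's lemma gives $\limsup c_N\leqslant e^{-\varsigma/2}$. On the other hand, for every $z$,
$$\mathbf P_1(\mathcal G,\ \Lambda_N\leqslant z)\leqslant c_N\,\mathbf E_0[e^{\Lambda_N};\Lambda_N\leqslant z]\leqslant c_N(e^{\varsigma/2}+o(1)).$$
By Step 2 and Theorem 6, $\Lambda_N$ is tight under $\mathbf P_1$. Hence $c_N\to e^{-\varsigma/2}$.

So under $\mathbf P_0$ the ratio $\mathcal L_N$ converges in law to the likelihood ratio of $u$ in the model (1). By linearity in Theorem 6, the convergence is joint for finitely many points $u$.

*Step 4: no test does better.* By Lemma 8(b), there is a finitely supported prior $\pi$ on $\{u\in\mathcal U:\mathcal E_h(u)\geqslant\tau\}$ against which the best power is at most $B+\epsilon$. In each atom, move a far tail of $(x_j)$ into $\gamma$ and then increase $\gamma$ slightly. This changes the sequence $(m_k/\sqrt{2k})$ arbitrarily little in $\ell^2$, and hence changes the law (1) arbitrarily little in total variation. We may thus assume that all atoms are as in Step 2 and satisfy $\mathcal E_h(u)>\tau$, and that the best power is at most $B+2\epsilon$.

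Mix the corresponding priors $\pi_\nu$ with the weights of $\pi$. The mixture gives mass $1-o(1)$ to $\{\mathcal E_h\geqslant\tau\}$. The null prior in Lemma 2 is the same for all atoms. So the likelihood ratio $\mathcal L_N$ of the mixture converges in law to the likelihood ratio $\mathcal L$ of $\pi$. Both have mean one, so the $\mathcal L_N$ are uniformly integrable.

For any $z\geqslant0$, every level $\alpha$ test has average power at most $z\alpha+\mathbf E_0(\mathcal L_N-z)_+$. This tends to $z\alpha+\mathbf E_0(\mathcal L-z)_+$, whose minimum over $z$ is the best power against $\pi$. Therefore $\limsup\beta^*(h,\tau)\leqslant B+2\epsilon$. $\square$

*Proof of Theorem 4.* For $f(\lambda)=-\ln(w(\zeta)-\lambda)$ with $0<\zeta<1$, formula (13) and the identity $w(\zeta)-w(x)=(s/\zeta)(1-x\zeta)(1-\zeta/x)$ give
$$f_k=\zeta^k/k,\qquad\Delta_f(x)=-\ln(1-x\zeta)\quad(x<1/\zeta).\tag{18}$$
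The value $\zeta=\kappa$ gives $h_{LR}$. Differentiation in $\zeta$ at $\kappa$ gives $h_{LH}$, up to an increasing affine map.

If $\mathcal E_{LR}$ or $\mathcal E_{LH}$ is bounded, then $\rho_1$ stays away from $1$. So does $\lambda_1$ with probability tending to one, since $\|S_h\|\leqslant CN$ and $\|S_e^{-1}\|\leqslant C/N$ with such probability when $\Sigma=I$. We may thus modify these two functions near $1$ and apply Theorem 6. Lemma 8(a) covers unbounded effect sizes, and Theorem 5 covers the Bartlett–Nanda–Pillai test. We find that, uniformly in $\Omega$, test $i$ has power
$$\Phi\big(\mathcal E_i(\Omega)/\sigma_i-z_\alpha\big)+o(1),\qquad\sigma_{BNP}=\sqrt2\,\kappa<\sigma_{LR}=\sqrt{2\ell}<\sigma_{LH}=\frac{\sqrt2\,\kappa}{1-\kappa^2}.\tag{19}$$

*Part (ii).* The function being minimized is $1-\kappa y+O(y^2)$ near $0$ and tends to infinity at $1$. So an interior minimizer $y$ exists, and it satisfies
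$$(1-\kappa y)\,y^2=-(1-y^2)\ln(1-y^2).\tag{20}$$
The strict Cauchy–Schwarz inequality $(\sum\kappa^ky^k)^2<\sum k\kappa^{2k}\cdot\sum y^{2k}/k$ is the assertion $d_\kappa>1-\kappa^2$.

For $0\leqslant x<1/y$ put
$$F(x)=-\frac{(1-\kappa x)\ln(1-xy)}x=y+\sum_{k\geqslant1}\frac{y^k}k\Big(\frac{ky}{k+1}-\kappa\Big)x^k .$$
Equation (20) says that $F'(y)=0$. The brackets increase with $k$, so they must pass from negative to positive values. This forces $y>\kappa$, whence $w(y)<1$ and $\chi>0$. It also shows that $F'$ changes sign only once. Thus $F\geqslant F(y)$, that is,
$$-\ln(1-xy)\geqslant\kappa^{-1}F(y)\,h_{LH}(\kappa x),\qquad0\leqslant x<1/y.\tag{21}$$

The test (2) rejects for large $T_f$, where $f(\lambda)=-\ln(w(y)-\lambda)$ for $\lambda<w(y)$ and $f=\infty$ otherwise. For small $\epsilon>0$, let $\hat f\leqslant f$ be a nondecreasing $C^2$ function equal to $f$ on $[0,w(y)-\epsilon]$. Under $H_0$, $T_{\hat f}=T_f$ with probability tending to one.

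If $x\leqslant1$ or $w(x)\leqslant w(y)-\epsilon$, then $\Delta_{\hat f}(x)=-\ln(1-xy)$ by (18). For all other $x$ we have $\Delta_{\hat f}(x)\geqslant\ln(1/\epsilon)-C$, with $C$ independent of $\epsilon$. So for small $\epsilon$, (21) gives
$$\sum_j\Delta_{\hat f}(\rho_j/\kappa)\geqslant F(y)\tau/\kappa\qquad\text{whenever }\mathcal E_{LH}=\tau .$$
The limiting variance in Theorem 6 is $-2\ln(1-y^2)$, and $F(y)=d_\kappa\sqrt{-\ln(1-y^2)}$. This proves the lower bound for the power of (2). The power of the Lawley–Hotelling test is given by (19).

Fix all the data except one row $\xi^T$ of $Y$. Let $A_1$ and $A_2$ be the values of $S_e-\chi S_h$ and $S_e+S_h$ at $\xi=0$. The section of the acceptance region is empty unless $A_1>0$. If $A_1>0$, it has the form
$$1-\chi\,\xi^TA_1^{-1}\xi>c\,(1+\xi^TA_2^{-1}\xi),\qquad c\geqslant0,$$
which is convex. By Lemma 8(a), the lower bound extends to $\{\mathcal E_{LH}\geqslant\tau\}$.

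If $\tau=r\kappa y/(1-\kappa y)$, take $u=(0;y,\dots,y,0,\dots)$ with $r$ entries $y$. Then $\mathcal E_{LH}(u)=\tau$. The best power against $u$ in the model (1) is
$$\Phi\Big(r\sqrt{-\tfrac12\ln(1-y^2)}-z_\alpha\Big)=\Phi\Big(\frac{d_\kappa\tau}{\sqrt2\,\kappa}-z_\alpha\Big).$$
By Theorem 3, the test (2) is asymptotically maximin.

*Part (i).* The upper left entry follows from Theorem 1, and the lower right entry from part (ii). For the three entries below the diagonal, take $\min(p,q)$ equal roots $\rho_j$ with $\mathcal E_h=\tau$. Then all three effect sizes tend to $\tau$. By (19), the test $T_h$ has a strictly larger limiting minimum power than the test in question.

There remain the tests $i\in\{BNP,LR\}$ with $h\in\{h_{LR},h_{LH}\}$. The function $h\circ h_i^{-1}$ is convex, vanishes at zero and has slope $1$ there. Hence the least value of $\mathcal E_i$ on $\{\mathcal E_h\geqslant\tau\}$ is $\tau_i=h_i(h^{-1}(\tau))$. By (19), the limiting minimum power is $\Phi(\tau_i/\sigma_i-z_\alpha)$. If $h\ne h_i$, the convexity is strict, and only a point with $\gamma=0$ and a single nonzero $x_j$ attains $\tau_i$.

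In the limit model define
$$U=\kappa S_1,\quad U'=S_2\qquad(i=BNP),$$
$$U=\sum_k\kappa^kS_k/k,\quad U'=S_3-2\kappa S_2+\kappa^2S_1\qquad(i=LR).$$
In both cases $U\sim N(\mathcal E_i(u),\sigma_i^2)$, and $U'$ is uncorrelated with $U$. The mean of $U'$ is nonnegative, since it equals
$$\sum_jx_j^2\qquad\text{or}\qquad\kappa^2\gamma+\sum_jx_j(x_j-\kappa)^2,$$
respectively. Call a point $u$ with $x_1\leqslant1$ and $m_1<\infty$ *exceptional* if $\mathcal E_h(u)\geqslant\tau$, $\mathcal E_i(u)=\tau_i$ and $\mathbf E_uU'=0$.

For $i=BNP$ there is no exceptional point. For $i=LR$ it must be $(0;\kappa,\dots,\kappa,0,\dots)$ with some number $r\geqslant1$ of entries $\kappa$. With $h=h_{LR}$ this point is exceptional exactly when $\tau=r\ell$. With $h=h_{LH}$ it is exceptional exactly when $r=1$ and $\tau=\kappa^2/(1-\kappa^2)$. At such a point the likelihood ratio is proportional to $e^{rU/2}$. Hence $B(h,\tau)\leqslant\Phi(\tau_i/\sigma_i-z_\alpha)$, and Wilks' test is asymptotically maximin by Theorem 3.

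Suppose that there is no exceptional point. The set $\{x_1\leqslant1,\ \mathcal E_h\geqslant\tau,\ \mathcal E_i\leqslant\tau_i+1\}$ is compact, and both means are continuous on it. So there is $\eta>0$ such that every alternative $u\in\mathcal U$ satisfies $\mathcal E_i(u)\geqslant\tau_i+\eta$ or $\mathbf E_uU'\geqslant\eta$. For $0<\epsilon<1$, the statistic $U+\epsilon U'$ then has mean at least $\tau_i+\epsilon\eta$ at every alternative. Its standard deviation is $\sigma_i+O(\epsilon^2)$. Taking $\epsilon$ small, we get $B(h,\tau)>\Phi(\tau_i/\sigma_i-z_\alpha)$. By Theorem 3, test $i$ is not asymptotically maximin. $\square$
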